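# PROTO-DERIVATIVE FORMULAS FOR THE SENSITIVITY OF SUBGRADIENT FLOWS WITH ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steepest descent for a max function, as well as projected dynamics and sweeping under finitely many constraints, can be written as a differential inclusion driven by the subgradients of a fully amenable function. We prove that if the smooth data are real analytic and the basic constraint qualification holds along a solution, then the state at every time is directionally differentiable with respect to the initial state and to bounded forcing terms. No linear independence, strict complementarity, transversality or angle condition is needed. Outside finitely many times, the derivative solves an inclusion governed by the proto-derivative of the subgradient mapping. At those times it can jump, and each jump is identified as a finite composition of self-similar subgradient flows. Examples show that proto-derivatives do not determine the jumps, and that differentiability can fail for $\mathcal C^\infty$ data or for a parameter inside the amenable function.

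**Keywords.** Proto-derivatives, amenable functions, subgradient flows, sweeping processes, directional differentiability, variational equations.

2020 *Mathematics Subject Classification.* Primary 49J52, 34A60; Secondary 49K40, 90C31.

## 1. Introduction

The *proto-derivative* of a set-valued mapping $M$ at a point $(x,v)$ of its graph is the mapping $M'_{x,v}$ whose graph is the limit of the sets $[\operatorname{gph}M-(x,v)]/\varepsilon$ as $\varepsilon\searrow0$, when that limit exists [1]. It does exist for $M=\partial f$ when $f$ is *fully amenable* at $x$. This means that $f(x)$ is finite and $f=g\circ F$ near $x$, where $F$ is $\mathcal C^2$, $g$ is convex and piecewise linear-quadratic, and
$$y\in N_{\operatorname{dom}g}(F(x)),\quad \nabla F(x)^*y=0\quad\Longrightarrow\quad y=0. \tag{1.1}$$
In that case Poliquin [2] proved that
$$(\partial f)'_{x,v}=\partial\big(\tfrac12f''_{x,v}\big), \tag{1.2}$$
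where $f''_{x,v}$ is the second epi-derivative, a proper, lower semicontinuous function. Poliquin and Rockafellar [3] made (1.2) explicit for max functions and constraint systems. Their formulas require neither unique multipliers nor strict complementarity, so they open the way to sensitivity analysis at degenerate solutions.

We ask whether there is an equally unrestricted sensitivity analysis for the evolution
$$\dot x(t)\in G(t,x(t))+h(t)-\partial f_t(x(t))\ \text{ a.e. on }[0,T],\qquad f_t(x)=g(F(t,x)). \tag{1.3}$$
Solutions are absolutely continuous, and $\nabla$ always refers to the variable $x$. Except in the counterexamples of Section 6, the following assumption is in force.

**(A)** *The function $g$ is proper, convex and piecewise linear-quadratic on $\mathbb R^m$. The mappings $F$ and $G$ are real analytic on an open subset of $\mathbb R\times\mathbb R^n$ containing the graph of a solution $\bar x$ of (1.3) for $h=0$. For every $t\in[0,T]$, condition (1.1) holds for $F(t,\cdot)$ at $\bar x(t)$.*

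We write $\bar v(t)=G(t,\bar x(t))-\dot{\bar x}(t)$. Three cases are basic.

**Example 1.** *Let $f_t(x)=\max\{F_1(t,x),\dots,F_m(t,x)\}$ with $F_i$ analytic.*

Condition (1.1) is automatic. With $G=0$ and no dependence on $t$, (1.3) describes steepest descent.

**Example 2.** *Let $f_t$ be the indicator of $\{x\mid F_i(t,x)\le0,\ i=1,\dots,m\}$ with $F_i$ analytic.*

Here (1.1) is the Mangasarian–Fromovitz condition. The inclusion is a perturbed sweeping process, or a projected dynamical system if the set is fixed.

**Example 3.** *Let $f_t$ be the indicator of a fixed convex polyhedron $X$, and let $G(t,x)=\dot\gamma(t)$ for an input $\gamma$.*

Condition (1.1) holds with $F(t,x)=x$. The mapping $(x(0),\gamma)\mapsto x$ is known as the stop operator.

Existence of solutions in such examples is classical [4], [5], [6]. By a *perturbation in the direction* $(\xi,h)$ we mean a sequence of solutions $x_j$ of (1.3) with forcing terms $\varepsilon_jh_j$, where
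$$\varepsilon_j\searrow0,\qquad [x_j(0)-\bar x(0)]/\varepsilon_j\to\xi,\qquad h_j\to h\ \text{ weak* in }L^\infty .$$
The main result, Theorem 2, states that under (A) the limit
$$\eta(t)=\lim_{j\to\infty}\,[x_j(t)-\bar x(t)]/\varepsilon_j \tag{1.4}$$
exists for *every* $t\in[0,T]$ and is the same for all perturbations in the direction $(\xi,h)$. Between finitely many exceptional times it satisfies
$$\dot\eta(t)\in\nabla G(t,\bar x(t))\eta(t)+h(t)-(\partial f_t)'_{\bar x(t),\bar v(t)}(\eta(t))\quad\text{a.e.} \tag{1.5}$$

The difficulty lies at the exceptional times. Several constraints may be reached or released together, tangentially and with dependent gradients. A perturbation of size $\varepsilon$ is then reshaped on the time scales $\varepsilon,\varepsilon^{1/2},\varepsilon^{1/3},\dots$, none of which is visible in (1.5). Theorem 1 shows that only finitely many scales matter and computes the effect of each.

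Derivatives of solutions are known for transversal switching [4], for Lipschitz right-hand sides with directional derivatives [7], and for certain reflection and obstacle problems [8], [9], [10]. The closest result is that of Brokate and Christof [11]. They show that the stop operator is directionally differentiable at all inputs only when $X$ is non-obtuse. For analytic data we find that no geometric restriction is needed. Section 6 makes the comparison in more detail.

## 2. Polyhedral Models

Positive constants are denoted by $C$ and $c$. They may change from line to line, but they do not depend on $j$, or on the parameters $\delta$ and $L$ of Section 4. Standard facts of variational analysis are quoted from [12].

**Lemma 1.** *There are a tube $U=\{(t,x)\mid t\in[0,T],\ |x-\bar x(t)|\le\rho_0\}$ and a number $R\ge1$ such that every solution with $\|h\|_\infty\le1$ satisfies, while it stays in $U$,*
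$$\dot x=G(t,x)+h-v,\qquad v=\nabla F(t,x)^*y,\qquad y\in\partial g(F(t,x)),\qquad |y|\le R\quad\text{a.e.} \tag{2.1}$$
*For any perturbation, $|x_j-\bar x|\le C\varepsilon_j$ on $[0,T]$ when $j$ is large.*

**Proof.** In a thin tube, (1.1) holds wherever $f_t$ is finite, and
$$|y|\le C\big(1+|\nabla F(t,x)^*y|\big)\quad\text{for }y\in\partial g(F(t,x)). \tag{2.2}$$
Otherwise normalized multipliers would converge to a vector violating (1.1) at some $(t,\bar x(t))$. The chain rule [12, 10.6] now gives (2.1) except for the bound on $y$.

Put $w(t)=F(t,x(t))$. The function $g$ is Lipschitz on bounded subsets of its domain, and the subgradient inequality gives $\frac d{dt}g(w)=\langle y,\dot w\rangle$ a.e. Hence $|\langle y,\dot w\rangle|\le C(1+|v|)$. But
$$\langle y,\dot w\rangle=\langle y,\partial F/\partial t\rangle+\langle v,G+h\rangle-|v|^2 .$$
By (2.2) we get $|v|^2\le C(1+|v|)$, so $v$ and $y$ are bounded.

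A subgradient $v\in\partial f_t(x)$ with a bounded multiplier satisfies
$$f_t(x')\ge f_t(x)+\langle v,x'-x\rangle-C|x'-x|^2 \tag{2.3}$$
in the tube. Therefore $\frac d{dt}|x_j-\bar x|^2\le C(|x_j-\bar x|^2+\varepsilon_j^2)$. Gronwall's inequality gives the last assertion and keeps $x_j$ in $U$. □

We now *truncate* $g$, replacing it by the conjugate of $g^*+\delta_{[-R,R]^m}$. The new function is finite, Lipschitz, convex and piecewise linear-quadratic [12, 11.14], and (2.1) remains true. Until stated otherwise, $g$, $f_t$ and the word "solution" refer to the truncated problem. By (2.3), its solutions are unique forward in time.

Let $\Omega_1,\dots,\Omega_p$ be polyhedra with nonempty interior that cover $\mathbb R^m$, with $g$ equal to a quadratic polynomial $q_i$ on $\Omega_i$. Every $w$ lies in the relative interior of a face $\Gamma$ of some $\Omega_i$. Then $\partial g(w)\subset\nabla q_i(w)+\Gamma^\perp$, where $\Gamma^\perp$ is the space of normals to $\operatorname{aff}\Gamma$. Describe $\operatorname{aff}\Gamma$ by independent affine equations $\lambda(w)=0$, and put $H=\lambda\circ F$ and $Q=q_i\circ F$. If $F(t,x)\in\operatorname{ri}\Gamma$ and $v\in\partial f_t(x)$, then
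$$H(t,x)=0,\qquad f_t(x)=Q(t,x),\qquad v=\nabla Q(t,x)+\nabla H(t,x)^*\mu\ \text{ with }|\mu|\le C. \tag{2.4}$$

Fix a time $t_0$ and a side $\sigma=\pm1$, and write $t=t_0+\sigma r$ with $r>0$ small. A dot means $d/dt$. A prime means $d/ds=r\,d/dt$, where $s=\sigma\log r$. A function of $r$ is called *meromorphic* if it is a convergent Laurent series with at most a pole at $0$, and *analytic* if there is no pole. A nonzero meromorphic vector $a$ has an integer order $k$, with $|a|\asymp r^k$, and it satisfies $r|\dot a|\le C|a|$.

We shall use two elementary facts about continuous selections from finitely many functions on an interval. If the functions are meromorphic, the selection equals a single one of them for small $r$. If they have a common Lipschitz constant, the selection has it too.

Let $P(t)$ be an analytic arc with $P(t_0)=\bar x(t_0)$, and put $w^0=F(t,P)$. The projection $w^i$ of $w^0$ on $\Omega_i$ is analytic in $r$, since projection on a polyhedron is piecewise affine. Set
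$$\ell_t(w)=\max_i\big\{q_i(w^i)+\langle\nabla q_i(w^i),w-w^i\rangle\big\}.$$
The *model along $P$* is the polyhedral function
$$\begin{aligned}\phi_t(u)&=\ell_t\big(w^0+\nabla F(t,P)u\big)-g(w^0)+\langle\dot P-G(t,P),u\rangle\\&=\max_i\{c_i+\langle b_i,u\rangle\},\end{aligned} \tag{2.5}$$
whose coefficients $c_i,b_i$ are analytic. When $g$ is polyhedral, $\ell_t=g$.

**Lemma 2.** *One has*
$$0\le g(w)-\ell_t(w)\le C|w-w^0|^2. \tag{2.6}$$
*If $P$ is a solution for $h=0$, then $\phi_t\ge0=\phi_t(0)$. For any $P$, if $x$ is a solution in $U$ with forcing $h$ and $u=x-P$, then for a.e. $t$*
$$\langle\dot u+\zeta,u-z\rangle\le C\big(|u|^2+|z|^2+|h|^2\big)\quad\text{whenever }\zeta\in\partial\phi_t(z). \tag{2.7}$$

**Proof.** We have $\ell_t\le g$ because $\nabla q_i(w^i)\in\partial g(w^i)$. For $w\in\Omega_i$ we have $|w-w^i|\le|w-w^0|$, which gives the other half of (2.6). It follows that $\phi_t(0)=0$ and $\partial\ell_t(w^0)=\partial g(w^0)$. Thus $0\in\partial\phi_t(0)$ when $P$ is a solution.

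Take $y$ from (2.1) and put $\omega=\nabla F(t,P)^*y+\dot P-G(t,P)$. Then $\omega=-\dot u+O(|u|+|h|)$. Apply the subgradient inequality for $y$ at the point $w^0+\nabla F(t,P)z$. Using (2.6), the Lipschitz property of $g$ and $F(t,x)=w^0+\nabla F(t,P)u+O(|u|^2)$, we get
$$\phi_t(z)\ge\phi_t(u)+\langle\omega,z-u\rangle-C(|u|^2+|z|^2).$$
Adding $\phi_t(u)\ge\phi_t(z)+\langle\zeta,u-z\rangle$ yields (2.7). □

For an index set $J$, consider the affine set on which the terms $i\in J$ in (2.5) are equal. By Gaussian elimination it is either empty for all small $r$, in which case we discard $J$, or nonempty for all small $r$. Let $a_J$ be its point of least norm and $m_J$ the common value of the terms there. Let $\Pi_J$ be the orthogonal projector on its parallel subspace, and let $d_J=\Pi_Jb_i$ for any $i\in J$. All four are meromorphic, and $\Pi_J$ and $d_J$ are analytic because they are bounded. If $\zeta\in\partial\phi_t(z)$ and $J$ is the active set at $z$, then
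$$(I-\Pi_J)z=a_J,\qquad\Pi_J\zeta=d_J,\qquad\phi_t(z)=m_J+\langle d_J,z\rangle. \tag{2.8}$$

A *depth* of the model is any integer $K\ge1$ that bounds from above the orders of all the $c_i$, $a_J$ and $rd_J$ that are not identically zero. For integers $k\ge1$ we put
$$\psi_{k,r}(w)=r^{1-2k}\phi_t(r^kw),\qquad\text{so that}\quad\partial\psi_{k,r}(w)=r^{1-k}\partial\phi_t(r^kw). \tag{2.9}$$

## 3. Regularity of the Reference Solution

To form the model along $\bar x$ itself, we need $\bar x$ to be analytic on each side of every time. This auxiliary fact is in the tradition of the finite switching theorems of Sussmann [13] and Shen and Pang [14]. Those theorems do not cover (1.3), so we give a proof. The use of a Moreau envelope as a Lyapunov function in Step 1 is borrowed from Davis and Drusvyatskiy [15].

**Proposition 1.** *Under (A), $[0,T]$ splits into finitely many closed intervals, on each of which $\bar x$ is the restriction of a function analytic on a neighborhood of that interval.*

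**Proof.** By compactness it suffices to treat one side of one time, say $t_0=0$.

*Step 1: $\bar x$ has a one-sided Taylor series.* Suppose $P$ is a polynomial of degree less than $k$ with $u=\bar x-P=o(r^{k-1})$. This holds for $k=1$, and in that case $u=O(r)$ as well. We show that $u/r^k$ converges.

Form the model along $P$, and let $z(t)$ solve $-kz/r\in\partial\phi_t(z)$. By (2.8), $z$ is a continuous selection from the functions $a_J-rd_J/k$, so it is meromorphic. We claim that $z=O(r^k)$. If not, then $u=o(|z|)$, and (2.7) gives
$$\frac d{dt}\Big(\tfrac12|u|^2-\langle u,z\rangle\Big)=\langle\dot u,u-z\rangle-\langle u,\dot z\rangle\le-\frac k{2r}|z|^2$$
for small $r$. Over $r_0\le r\le2r_0$, the integral of the left side is $o(|z|^2)$ and that of the right side is at most $-c|z|^2$. This contradiction proves the claim.

If $\sigma=1$, then $kz/r=\dot z+O(r^k)$. So (2.7) gives $\frac d{dt}|u-z|^2\le C(|u-z|^2+r^{2k})$. Hence $u-z=O(r^{k+1/2})$, and $u/r^k$ converges.

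Let $\sigma=-1$, so that $r=e^{-s}$. Put $w=u/r^k$, which is $o(1/r)$. Inequality (2.7) becomes
$$\langle w'-kw+\zeta,w-p\rangle\le Cr(|w|^2+|p|^2)\quad\text{for }\zeta\in\partial\psi_{k,r}(p). \tag{3.1}$$
Let $p_r(w)$ be the solution $p$ of $k(2w-p)\in\partial\psi_{k,r}(p)$, which is the proximal point of $\psi_{k,r}/k$ at $2w$. It is $2$-Lipschitz in $w$, and $p_r(0)=z/r^k$ is bounded. Put $A_J=r^{-k}a_J$ and $D_J=r^{1-k}d_J/k$. By (2.8), for some $J$,
$$w-p_r(w)=(I-2\Pi_J)(w-A_J-D_J). \tag{3.2}$$
The matrix $I-2\Pi_J$ is an isometry and $A_J\perp D_J$. Hence $|A_J|+|D_J|\le C(1+|w|)$. For small $r$ and $|w|\le c/r$, therefore, only sets $J$ with $A_J$ and $D_J$ analytic can occur. In that region $|w-p_r(w)|=|w|+O(1)$, and $p_r(w)$ is Lipschitz in $r$ with constant $C(1+|w|)$. So $p_r$ has a limit $p_0$ as $r\searrow0$. By (3.2), $p_0$ has only finitely many fixed points.

The mapping $I-p_r$ is the gradient of the function
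$$W_r(w)=\int_0^1\langle\tau w-p_r(\tau w),w\rangle\,d\tau .$$
Put $V(s)=W_r(w(s))$. Using (3.1) with $p=p_r(w)$, we get for large $s$
$$|V|\le\tfrac12|w|^2+C|w|,\qquad V'\le-k|w-p_r(w)|^2+Cr(1+|w|^2). \tag{3.3}$$
The function $V$ is bounded below. For $k=1$ this holds because $w$ is bounded. For $k\ge2$, (3.3) gives $V'\le-\frac32|w|^2\le\frac52V$ whenever $s$ and $-V$ are both large. Then $|V|$ would grow at least like $e^{5s/2}$, contrary to $w=o(e^s)$.

Since $|w|\le|w-p_r(w)|+C$, it now follows from (3.3) that $\int^\infty|w-p_r(w)|^2ds<\infty$. Consequently $\int^\infty|w-p_0(w)|^2ds<\infty$, and some fixed point $\alpha$ of $p_0$ is a cluster point of $w(s)$.

Inequality (3.1) with $p=p_r(\alpha)$ shows that $(|w-p_r(\alpha)|^2)'\le C$ while $|w-\alpha|\le1$. Take a small shell $\beta\le|w-\alpha|\le2\beta$ containing no fixed point of $p_0$. Since $p_r(\alpha)\to\alpha$, every late outward crossing of the shell takes an amount of $s$ that is bounded below. Each therefore adds a fixed amount to the last integral, and there are only finitely many. As $\beta$ can be arbitrarily small, $w(s)\to\alpha$.

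By induction we obtain a formal Taylor series $\hat x$ for $\bar x$.

*Step 2: $\hat x$ is a formal solution.* Let $P$ and $z=O(r^k)$ be as in Step 1. The relation $-kz/r\in\partial\phi_t(z)$ supplies a subgradient of $\ell_t$ at $w^0+\nabla F(t,P)z$. By (2.6) it is an $O(r^{2k})$-subgradient of $g$ there. By the Brøndsted–Rockafellar theorem, an $\epsilon$-subgradient pair lies within $\sqrt\epsilon$, in each component, of a true subgradient pair. So for every $k$ and all small $r$ there is $(w,y)\in\operatorname{gph}\partial g$ with
$$w-F(t,P)=O(r^{k-1}),\qquad\dot P-G(t,P)+\nabla F(t,P)^*y=O(r^{k-1}). \tag{3.4}$$

The graph of $\partial g$ is a finite union of polyhedra $Z$ [12, 12.30]. For each $Z$, the conditions
$$(F(t,\hat x),y)\in Z,\qquad\dot{\hat x}=G(t,\hat x)-\nabla F(t,\hat x)^*y \tag{3.5}$$
form a linear system $\hat Ay\le\hat b$ with power series coefficients. Order the field $\mathbb R((r))$ by the sign of the leading coefficient. Farkas' lemma holds over any ordered field. If none of these systems were solvable, each would have a row vector $\pi\ge0$ of power series with $\pi\hat A=0$ and $\pi\hat b=-r^l$ for some $l$. Truncate $\pi$ and apply it to (3.4), in which $y$ is bounded. This gives $r^l=O(r^{k-1})$ along a sequence $r\searrow0$, which is false for large $k$. So (3.5) has a solution $\hat y$ for some $Z$.

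By Farkas' lemma again, the linear consequences of membership in $Z$ persist over $\mathbb R((r))$. Thus $\hat y$ is bounded, and so it is a power series. Moreover, the convex set $Z$ is covered by the finitely many affine sets $\{w\in\operatorname{aff}\Gamma,\ y-\nabla q_i(w)\in\Gamma^\perp\}$, so it lies in one of them. With $\tilde G=G-\nabla Q$ and a power series $\hat\mu$, we obtain
$$H(t,\hat x)=0,\qquad\dot{\hat x}=\tilde G(t,\hat x)-\nabla H(t,\hat x)^*\hat\mu. \tag{3.6}$$

*Step 3: $\hat x$ converges.* Among the nonzero minors of $\nabla H(t,\hat x)$ of largest size, choose one of least order. Keep only the components of $H$ that occur in it. By Cramer's rule, (3.6) still holds with a power series $\hat\mu$. The determinant of $\nabla H\nabla H^*$ along $\hat x$ now has a finite order $l$.

Take $N>l$, and let $P$ and $\mu$ be the truncations of $\hat x$ and $\hat\mu$ at degree $N$. Write $\hat x=P+u$ with $u=t^Nw$ and $w(0)=0$. Put
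$$B_u=\nabla H(t,P+u),\qquad B=B_0,\qquad B^+=B^*(BB^*)^{-1},\qquad\Pi=I-B^+B,$$
$$\rho=\tilde G(t,P+u)-B_u^*\mu-\dot P.$$
The projector $\Pi$ is analytic. The quantities $t^{-N}\rho$ and $t^l(B_uB_u^*)^{-1}$ are analytic in $(t,w)$ near $(0,0)$. Eliminating $\hat\mu-\mu$ from (3.6), we get
$$(I-\Pi)u=-B^+\big[H(t,P+u)-Bu\big],$$
$$\Pi(\dot u-\rho)=\Pi(B_u-B)^*(B_uB_u^*)^{-1}B_u(\dot u-\rho).$$
The first equation reads $(I-\Pi)w=a(t)+t^{N-l}\Lambda_0(t,w)$, with $\Lambda_0$ analytic and $a$ meromorphic. The function $a$ has no pole, since the equation has a power series solution. Apply $t\,d/dt$ to this equation, divide the second equation by $t^{N-1}$, and add. The result has the form
$$t\dot w=\Lambda_1(t,w)+t\Lambda_2(t,w)\,t\dot w$$
with $\Lambda_1$ and $\Lambda_2$ analytic. Hence $t\dot w=\Lambda(t,w)$ with $\Lambda$ analytic near $(0,0)$.

It is classical that every formal solution with $w(0)=0$ of such a Briot–Bouquet system converges. Indeed, its $i$th coefficient is obtained from the earlier ones by inverting $iI-\nabla\Lambda(0,0)$. These inverses are bounded for large $i$, so the method of majorants applies.

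Let $\tilde x$ be the sum of $\hat x$. System (3.5) now has convergent coefficients. By Farkas' lemma it is solvable over the ordered subfield of meromorphic functions. Thus $\tilde x$ is a true solution for small $r$.

*Step 4: $\bar x=\tilde x$.* For $\sigma=1$ this is forward uniqueness. Let $\sigma=-1$ and $u=\bar x-\tilde x$, so that $u=O(r^k)$ for every $k$. By forward uniqueness, it suffices to rule out that $u\neq0$ for all small $r$.

Take the model along $\tilde x$, with depth $K$, and put $l=K+1$. For $0<|u|\le r^l$, let $z$ be the proximal point of $|u|r^{-l}\phi_t$ at $u$. Put $\nu=u-z$ and $\zeta=r^l\nu/|u|\in\partial\phi_t(z)$. Since $0$ minimizes $\phi_t$, we have $|z|\le r^l$ and $|\zeta|\le r^l$. So $a_J$ and $d_J$ in (2.8) vanish identically.

It follows that $z=\Pi_Ju$, $z\perp\nu$ and $\phi_t(z)\le\langle\zeta,z\rangle=0$. Thus $z$ is the projection of $u$ on $\operatorname{argmin}\phi_t$. For fixed $u$ it is Lipschitz in $t$ with constant $C|u|$. Also $\zeta\in\partial\phi_t(2z)$, because only terms with $c_i\equiv0$ are active in the ball of radius $3r^l$.

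Let $V=|z|^2-|\nu|^2=|u|^2-2|\nu|^2$. By (2.7) at $(2z,\zeta)$,
$$\dot V\ge2\langle\dot u,z-\nu\rangle-C|u|^2\ge\frac{2r^l|\nu|^2}{|u|}-C(V+2|\nu|^2)\ge\frac{r^l|\nu|^2}{|u|}-CV$$
for small $r$. So $e^{Ct}V$ is nondecreasing. It tends to $0$ as $t\nearrow0$, whence $V\le0$. Then $|\nu|^2\ge|u|^2/2$ and $\dot V\ge r^l|u|/2>0$. Thus $V<0$ and $\frac d{dt}\sqrt{-V}\le-r^l/4$. Integration up to time $0$ gives $|u|\ge\sqrt{-V}\ge cr^{l+1}$, a contradiction. □

## 4. Jump Formulas

We first record a standard closure property of monotone inclusions.

**Lemma 3.** *For a.e. $t$ in a compact interval, let $M_j(t)+\kappa I$ be monotone and $M(t)+\kappa I$ maximal monotone, and let every point of $\operatorname{gph}M(t)$ be a limit of points of $\operatorname{gph}M_j(t)$. Suppose $e_j\to e$ pointwise, $\zeta_j\to\zeta$ weakly in $L^2$, and $\zeta_j(t)\in M_j(t)(e_j(t))$ a.e. Then $\zeta(t)\in M(t)(e(t))$ a.e.*

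**Proof.** We may assume that $|\zeta_j|$ also converges weakly. By Mazur's theorem, convex combinations of the tails of $(\zeta_j,|\zeta_j|)$ converge a.e. At such a time, for $(\xi,\omega)\in\operatorname{gph}M(t)$, monotonicity gives
$$\langle\zeta_j-\omega,e-\xi\rangle\ge-\kappa|e-\xi|^2-o(1)(1+|\zeta_j|).$$
Take the convex combinations, pass to the limit and use maximality. □

Fix $t_0$ and $\sigma$. By Proposition 1 we can form the model $\phi_t$ along $\bar x$ on that side of $t_0$. Let $K$ be a depth for it.

**Lemma 4.** *As $r\searrow0$, the functions $\psi_{k,r}$ in (2.9) epi-converge to a closed convex function $\psi_k$ with $\psi_k\ge0=\psi_k(0)$. Their subgradient mappings graph-converge to $\partial\psi_k$.*

**Proof.** By (2.8), the proximal point of $\psi_{k,r}$ at $w$ is a continuous selection from the functions $\Pi_Jw+r^{-k}a_J-r^{1-k}d_J$. It is therefore meromorphic in $r$. It is bounded by $|w|$, so it converges.

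Every sequence of the functions $\psi_{k,r}$ has an epi-convergent subsequence, whose limit is closed, convex, nonnegative and zero at $0$. By Attouch's theorem [12, 12.35], epi-convergence of such functions implies convergence of their subgradient and proximal mappings. All the subsequential limits thus have the same proximal mapping, and so they coincide. □

On the half-line $\sigma\tau>0$, consider the self-similar inclusion
$$k\,\frac{de}{d\tau}\in-\partial\psi_k\Big(\frac{e}{|\tau|}\Big). \tag{4.1}$$
Whenever a solution has limits at both ends of the half-line, we let $S_k$ map its limit at the left end to its limit at the right end. By monotonicity, $S_k$ is single-valued and nonexpansive on its domain. We write $S_k^\pm$ and $K^\pm$ for the objects belonging to the two sides of $t_0$.

**Theorem 1.** *Assume (A), and suppose that for some perturbation the limit (1.4) exists at every $t\in[0,T]$. Then $\eta$ has one-sided limits at each $t_0$, and*
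$$\begin{aligned}\eta(t_0)&=S_1^-\circ S_2^-\circ\cdots\circ S^-_{K^-}\big(\eta(t_0-)\big)&&\text{if }t_0>0,\\ \eta(t_0+)&=S^+_{K^+}\circ\cdots\circ S_2^+\circ S_1^+\big(\eta(t_0)\big)&&\text{if }t_0<T.\end{aligned} \tag{4.2}$$
*In particular, each mapping in (4.2) is applied to a point of its domain.*

**Proof.** Fix the side $\sigma$. Write $\varepsilon=\varepsilon_j$ and $u=x_j-\bar x$, and let $\delta>0$ be small.

*Step 1: passage to the model.* On the time interval $r\le2\delta$, let $z$ solve $\dot z\in-\partial\phi_t(z)$ with $z=u$ at the earlier endpoint. Such an arc exists, because the right side is bounded, upper semicontinuous and convex-valued [4]. From $\frac12\frac d{dt}|z|^2\le-\phi_t(z)\le0$ and from (2.7), we obtain
$$|z|\le C\varepsilon,\qquad\int\phi_t(z)\,dt\le C\varepsilon^2,\qquad|u-z|\le C\varepsilon\sqrt\delta. \tag{4.3}$$

*Step 2: an energy estimate.* Let $J$ be the active set at $z(t)$. Two locally Lipschitz functions have the same derivative a.e. on the set where they agree. So we may differentiate (2.8), and we find a.e.
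$$\dot z=\dot\Pi_Jz+\dot a_J-d_J,\qquad\frac d{dt}\phi_t(z)=\dot m_J+\langle\dot d_J,z\rangle-|d_J|^2.$$
Introduce
$$e=z/\varepsilon,\qquad A=|a_J|/\varepsilon,\qquad D=r|d_J|/\varepsilon,\qquad\Phi=r\phi_t(z)/\varepsilon^2.$$
By (2.8), $A\le|e|\le C$ and $|m_J|\le\phi_t(z)+|d_J||z|$. Since $a_J$, $d_J$ and $m_J$ are meromorphic, it follows that
$$|e'|\le C(r+A)+D,\qquad\Phi'\le C\Phi+CD-D^2. \tag{4.4}$$

Each of $A$ and $D$ is either zero or comparable to $r^k/\varepsilon$ for some $k\in\{1,\dots,K\}$. An order $k\le0$ for $a_J$ is excluded by $A\le C$ once $\varepsilon$ is small. Put
$$\theta=r+\sum_{k=1}^K\min\{r^k/\varepsilon,\ \varepsilon/r^k\},$$
and note that $\int\theta\,ds\le C$. The inequality $a\le(1+a^2)\min\{a,1/a\}$ yields
$$A\le C\theta,\qquad D\le C\theta(1+D^2). \tag{4.5}$$
In particular $D\le C\theta$ wherever $D$ is below a fixed bound. Treating small and large $D$ separately in (4.4), we get
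$$\Phi'\le C(\Phi+\theta)-\tfrac12D^2.$$
Here $\Phi\ge0$, and $\int\Phi\,ds\le C$ by (4.3). If $\sigma=1$, then $\Phi\to0$ as $r\searrow0$. If $\sigma=-1$, the initial stretch $\delta\le r\le2\delta$ has $s$-length $\log2$, so it contains a point where $\Phi\le C$. In either case integration gives
$$\int_{r\le\delta}D^2\,ds\le C. \tag{4.6}$$

*Step 3: separation of scales.* For $L>1$, call the set $1/L\le r^k/\varepsilon\le L$ the $k$th *window*. Outside the $K$ windows, both the supremum and the $s$-integral of $\theta$ are at most $C(\delta+1/L)$. By (4.4)–(4.6),
$$\text{the variation of }e\text{ on }\{r\le\delta\}\text{ outside the windows is at most }C(\delta+1/L). \tag{4.7}$$
For fixed $\delta$ and $L$, the windows shrink to $r=0$ as $j\to\infty$. So (4.3) and (4.7) show that $\eta$ oscillates by at most $C\sqrt\delta$ on $0<r\le\delta$. Its one-sided limit $\eta^\sigma$ therefore exists.

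*Step 4: the limit on each scale.* Choose $\delta_j\to0$ so slowly that $\delta_j^K/\varepsilon_j\to\infty$ and the value of $(x_j-\bar x)/\varepsilon_j$ at $r=\delta_j$ tends to $\eta^\sigma$. Let $e_j$ be the arc $e$ constructed with $\delta=\delta_j$. By (4.3), its values at $r=0$ and $r=\delta_j$ tend to $\eta(t_0)$ and $\eta^\sigma$ respectively.

In the variable $\tau=\sigma r^k/\varepsilon_j$, the arc satisfies
$$k\,de_j/d\tau\in-\partial\psi_{k,r}(e_j/|\tau|).$$
By (4.4) and (4.6), it is bounded in $H^1$ on compact subintervals of the half-line. Along a subsequence it converges locally uniformly, for each $k\le K$, to an arc $e^k$. By Lemmas 3 and 4, $e^k$ solves (4.1).

For fixed $L$ and large $j$, the windows are disjoint and occur in the order $k=1,\dots,K$ as $r$ increases. Let $j\to\infty$ and then $L\to\infty$ in (4.7). We find that each $e^k$ has limits at both ends, and that
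$$e^1(0)=\eta(t_0),\qquad e^k(\sigma\infty)=e^{k+1}(0)\ \text{ for }k<K,\qquad e^K(\sigma\infty)=\eta^\sigma.$$
Read in the direction of increasing time, these relations are (4.2). □

## 5. Sensitivity Formulas

**Theorem 2.** *Under (A) there are times $0=t_0<t_1<\dots<t_N=T$, independent of the perturbation, for which the following holds. For every perturbation in a direction $(\xi,h)$, the limit (1.4) exists at each $t\in[0,T]$. The convergence is uniform on compact subsets of the intervals $(t_{i-1},t_i)$. The limit $\eta$ is the unique function such that*

(a) *$\eta(0)=\xi$;*

(b) *on each $(t_{i-1},t_i)$, $\eta$ is locally absolutely continuous, has limits at both ends, and satisfies (1.5);*

(c) *the jump formulas (4.2) hold at each $t_i$.*

**Proof.** For a face $\Gamma$ as in (2.4), put $B=\nabla H(t,\bar x)$. Let $\Pi$ be the projector on $\ker B$, and let $d=\Pi(\nabla Q(t,\bar x)-\bar v)$. By Proposition 1 we can choose the $t_i$ so that on each open interval between them $\bar x$ is analytic and, for every $\Gamma$,

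- $F(t,\bar x(t))$ belongs to $\Gamma$ either always or never;
- $B$ has constant rank;
- $d$ vanishes either always or never.

Finitely many times suffice, since these are sign and rank conditions on functions analytic on compact intervals.

*Step 1: compactness.* Work on a compact subinterval of $(t_{i-1},t_i)$, with $\varepsilon=\varepsilon_j$ small and $u=x_j-\bar x=O(\varepsilon)$. Only faces containing $F(t,\bar x(t))$ can be visited by $F(t,x_j(t))$. The Lipschitz function
$$E(t)=f_t(x_j)-f_t(\bar x)-\langle\bar v,u\rangle$$
satisfies $-C\varepsilon^2\le E\le C\varepsilon$, by (2.3) and the Lipschitz property of $g$.

Consider the times at which $F(t,x_j)\in\operatorname{ri}\Gamma$. There $H(t,\bar x+u)=0$, while $H(t,\bar x)\equiv0$. Differentiation gives $B\dot u=O(\varepsilon)$ a.e., since $\dot u$ is bounded. On the other hand, (2.4) gives $\Pi\dot u=-d+O(\varepsilon)$. Therefore
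$$\dot u=-d+O(\varepsilon).$$
Write $\nabla Q(t,\bar x)-\bar v=d+B^*\nu$ with $\nu(t)$ analytic. At the times in question $E=\langle d,u\rangle+\Theta(t,u)$, where
$$\Theta(t,u)=Q(t,\bar x+u)-Q(t,\bar x)-\langle\bar v+d,u\rangle-\langle\nu,H(t,\bar x+u)\rangle.$$
The function $\Theta$ is smooth and vanishes together with its gradient at $u=0$. Hence
$$\dot E=\langle\dot d,u\rangle+\langle d,\dot u\rangle+O(\varepsilon^2+\varepsilon|\dot u|).$$

Almost every time is thus of one of two kinds. At *slow* times $d\equiv0$, and we have $|\dot u|\le C\varepsilon$ and $|E|+|\dot E|\le C\varepsilon^2$. At *fast* times $|d|\ge c$, and we have $\dot E\le-c$. Since $|E|\le C\varepsilon$, a slow time occurs within $C\varepsilon$ of the left endpoint. Integrating $\dot E$ from that time and using $E\ge-C\varepsilon^2$, we see that the later fast times have measure at most $C\varepsilon^2$. From that time on, therefore, $\int|\dot u|^2dt\le C\varepsilon^2$.

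So the quotients $\eta_j=(x_j-\bar x)/\varepsilon_j$ are bounded in $H^1$ on compact subsets of each open interval. A subsequence converges to a function $\eta$, uniformly and weakly in $H^1$ on such subsets, and also at the points $t_i$. It satisfies (a). By Theorem 1 it has one-sided limits and satisfies (c).

*Step 2: the variational inclusion.* Return to the original, untruncated $f_t$. Let $v_j\in\partial f_t(x_j)$ be as in (2.1). Weakly in $L^2$ on compact subintervals,
$$(v_j-\bar v)/\varepsilon_j\ \to\ \nabla G(t,\bar x)\eta+h-\dot\eta.$$
Restrict $\operatorname{gph}\partial f_t$ to the tube, and to subgradients in a fixed ball containing all the $v_j$ and $\bar v$ in its interior. Translate this set by $-(\bar x(t),\bar v(t))$ and divide by $\varepsilon_j$, to get the graph of a mapping $M_j(t)$. By (2.2) and (2.3), $M_j(t)+\kappa I$ is monotone for a fixed $\kappa$.

By proto-differentiability, $M_j(t)$ graph-converges to $M(t)=(\partial f_t)'_{\bar x(t),\bar v(t)}$. Thus $M(t)+\kappa I$ is monotone. By (1.2) it is the subgradient mapping of a proper, lower semicontinuous function, so it is maximal monotone [12, 12.17]. Lemma 3 now gives (1.5).

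*Step 3: uniqueness.* Two solutions $\eta$ and $\tilde\eta$ of (1.5) satisfy $\frac d{dt}|\eta-\tilde\eta|^2\le C|\eta-\tilde\eta|^2$. The mappings in (4.2) are single-valued. So (a)–(c) determine $\eta$, one interval after another. Every subsequence of $\eta_j$ has a further subsequence converging to this function, and hence the whole sequence converges. □

**Corollary 1.** *In Example 3, let $X$ be any nonempty convex polyhedron. Let $\gamma$ be continuous, and analytic on each of finitely many closed intervals that cover $[0,T]$. Then for every $x_0\in X$ and every $t$, the state $x(t)$ is directionally differentiable at $(x_0,\gamma)$ in each direction $(\xi,\beta)$ with $\xi\in T_X(x_0)$ and $\beta$ Lipschitz.*

**Proof.** Solutions exist and are unique by [5]. Apply Theorem 2 with $h=\dot\beta$ on the intervals in succession. The limit at the end of one interval serves as $\xi$ for the next. □

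For Examples 1 and 2, the variational inclusion and the model can be written directly in terms of the data. In the next statement all functions and derivatives are evaluated at $(t,\bar x(t))$, and $I(t)$ denotes the set of active indices.

**Theorem 3.** *Assume (A) in Example 1 or Example 2. Then (1.5) means that, for a.e. $t$, $\eta\in\Xi(t)$ and*
$$\dot\eta\in\Big[\nabla G-\sum\nolimits_iy_i\nabla^2F_i\Big]\eta+h-N_{\Xi(t)}(\eta)$$
*for some $y$ that maximizes $\sum_iy_i\langle\eta,\nabla^2F_i\,\eta\rangle$ over $Y(t)$. In Example 1,*
$$\begin{aligned}Y(t)&=\Big\{y\ge0\ \Big|\ y_i=0\text{ for }i\notin I(t),\ \sum\nolimits_iy_i=1,\ \sum\nolimits_iy_i\nabla F_i=\bar v\Big\},\\ \Xi(t)&=\big\{\xi\mid\langle\nabla F_i-\bar v,\xi\rangle\le0\text{ for }i\in I(t)\big\},\\ \phi_t(u)&=\max_i\big\{F_i-f_t+\langle\nabla F_i-\bar v,u\rangle\big\}.\end{aligned}$$
*In Example 2, with $R$ as in Lemma 1,*
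$$\begin{aligned}Y(t)&=\Big\{y\ge0\ \Big|\ y_i=0\text{ for }i\notin I(t),\ \sum\nolimits_iy_i\nabla F_i=\bar v\Big\},\\ \Xi(t)&=\big\{\xi\mid\langle\nabla F_i,\xi\rangle\le0\text{ for }i\in I(t),\ \langle\bar v,\xi\rangle=0\big\},\\ \phi_t(u)&=R\sum\nolimits_i\max\{0,F_i+\langle\nabla F_i,u\rangle\}-\langle\bar v,u\rangle.\end{aligned}$$
*In both cases the jumps are obtained from $\phi_t$ through (2.9), (4.1) and (4.2).*

**Proof.** The proto-derivatives are given by [3, Theorems 2 and 3]. Truncation leaves the max function unchanged, and it turns the indicator of the nonpositive orthant into $R\sum_i\max\{0,w_i\}$. Both functions are polyhedral, so $\ell_t=g$ in (2.5). □

## 6. Comparison with Other Work

Brokate and Christof [11] treat Example 3 for full-dimensional $X$ and continuous inputs of bounded variation. They prove that pointwise directional differentiability holds at all inputs exactly when $X$ is non-obtuse. For other polyhedra it fails even among Lipschitz inputs. Corollary 1 shows that this failure cannot occur at a piecewise analytic input in a Lipschitz direction. Theorem 2 also allows curved, moving and nonconvex sets with dependent constraint gradients. Their positive result, on the other hand, permits rough reference inputs, which ours does not.

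Mandelbaum and Ramanan [8] and Christof [10] likewise allow rough inputs, and they rely on the order structure of an orthant or an obstacle problem. Lipshutz and Ramanan [9] treat polyhedra with oblique reflection under a "boundary jitter" condition suited to diffusions. That condition excludes paths that slide along an edge. The classical jump matrices [4] require transversal switching.

The static formulas in [3] involve only second derivatives. They dispense with the index sets by which Auslender and Cominetti [16] recorded how a point can be approached. Part (a) below shows that in the dynamic problem such information is needed after all: the order in which the pieces take effect changes the answer. Parts (b) and (c) mark two limits of Theorem 2. Parts (a) and (b) use an obtuse corner, the obstruction identified in [11].

**Proposition 2.** *Take $G=0$, $h=0$, $T=1$ and $\bar x\equiv0$.*

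(a) *There are two problems with polynomial $F$ whose proto-derivatives along $\bar x$ agree at every time, but whose derivatives (1.4) differ.*

(b) *There is a maximum of three $\mathcal C^\infty$ functions, each linear in $x$, for which (1.4) fails to exist at $t=1$.*

(c) *If a polynomial $F$ depends on a parameter, the state $x(1)$ need not have a finite directional derivative with respect to that parameter.*

**Proof.** In $\mathbb R^2$ let $H_1=\{x_1\le0\}$, $H_2=\{x_1+x_2\le0\}$ and $\xi=(2,1)$.

(a) For distinct positive integers $a$ and $b$, let
$$f_t(x)=\max\{0,t^ax_1\}+\max\{0,t^b(x_1+x_2)\}.$$
By [3, Theorem 1], the proto-derivative along $\bar x$ is $N_{H_1\cap H_2}$ for $t>0$ and is zero for $t=0$. It does not depend on $a$ and $b$. The model is $f_t$ itself, so
$$\psi_{k,r}(w)=r^{a+1-k}\max\{0,w_1\}+r^{b+1-k}\max\{0,w_1+w_2\}.$$
Only the scales $k=a+1$ and $k=b+1$ produce motion. If $a<b$, they carry $\xi$ to $(0,1)$ and then to $(-\frac12,\frac12)$. If $a>b$, they carry it to $(\frac12,-\frac12)$ and then to $(0,-\frac12)$. The final points are the values of $\eta(t)$ for $t>0$. Neither is the projection of $\xi$ on $H_1\cap H_2$, which is the origin.

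(b) For $j\ge1$, let $\beta_j\ge0$ be rescaled copies of one smooth bump, with support in $(2^{-j-1},2^{-j})$ and integral $2^{-j^2}$. The sums $\alpha_1$ over odd $j$ and $\alpha_2$ over even $j$ are $\mathcal C^\infty$. Put
$$f_t(x)=\max\{0,\ \alpha_1(t)x_1,\ \alpha_2(t)(x_1+x_2)\},$$
and start from $\varepsilon_j\xi$ with $\varepsilon_j=2^{-j^2-j}$. The bumps with index greater than $j$ move the state by $o(\varepsilon_j)$ in total. For large $j$, the next two bumps act as exact projections on $H_1$ and $H_2$, in an order fixed by the parity of $j$.

The state is then within $o(\varepsilon_j)$ of $\varepsilon_j(-\frac12,\frac12)$ for odd $j$, and of $\varepsilon_j(0,-\frac12)$ for even $j$. Both points are equilibria and the flow is nonexpansive. So the quotients at $t=1$ have two cluster points.

(c) Let $f_t(x)=\max\{0,p-tx\}$ on $\mathbb R$, with $x(0)=0$ and $0\le p\le\frac12$. The solution equals $t^2/2$ until $t=(2p)^{1/3}$ and is constant afterwards. Hence $x(1)=\frac12(2p)^{2/3}$. □

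## References

1. R. T. Rockafellar, "Proto-differentiability of set-valued mappings and its applications in optimization," in *Analyse Non Linéaire* (H. Attouch et al., eds.), Gauthier-Villars, Paris (1989), 449–482.
2. R. A. Poliquin, "Proto-differentiation of subgradient set-valued mappings," Canadian J. Math. **42** (1990), 520–532.
3. R. A. Poliquin and R. T. Rockafellar, "Proto-derivative formulas for basic subgradient mappings in mathematical programming," Set-Valued Analysis **2** (1994), 275–290.
4. A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
5. H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*, North-Holland, 1973.
6. J. F. Edmond and L. Thibault, "Relaxation of an optimal control problem involving a perturbed sweeping process," Math. Programming **104** (2005), 347–373.
7. J.-S. Pang and D. E. Stewart, "Solution dependence on initial conditions in differential variational inequalities," Math. Programming **116** (2009), 429–460.
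8. A. Mandelbaum and K. Ramanan, "Directional derivatives of oblique reflection maps," Math. Oper. Research **35** (2010), 527–558.
9. D. Lipshutz and K. Ramanan, "On directional derivatives of Skorokhod maps in convex polyhedral domains," Ann. Appl. Probab. **28** (2018), 688–750.
10. C. Christof, "Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities," SIAM J. Control Optim. **57** (2019), 192–218.
11. M. Brokate and C. Christof, "Directional differentiability for solution operators of sweeping processes with convex polyhedral admissible sets," arXiv:2503.17740, 2025.
12. R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, 1998.
13. H. J. Sussmann, "Bounds on the number of switchings for trajectories of piecewise analytic vector fields," J. Differential Equations **43** (1982), 399–418.
14. J. Shen and J.-S. Pang, "Linear complementarity systems: Zeno states," SIAM J. Control Optim. **44** (2005), 1040–1066.
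15. D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," SIAM J. Optim. **29** (2019), 207–239.
16. A. Auslender and R. Cominetti, "A comparative study of multifunction differentiability with applications in mathematical programming," Math. Oper. Research **16** (1991), 240–258.
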